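# Backlog Without a Potential: The Worst-Case Exponent of μ-MaxWeight for Strictly Monotone Scale-Invariant Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the μ-MaxWeight policies of Kasparick and Wunder, whose weights need not be the gradient of a cost function, and we ask what this freedom costs in backlog. The weight field is assumed Lipschitz, strictly monotone, homogeneous of degree one, nonnegative, and zero on empty queues. Each user applies it to its own queues, and arrivals and services are bounded and i.i.d. For every such field, we determine the exponent with which the stationary mean backlog grows at relative distance $\epsilon$ from the capacity boundary, in the worst case over networks and numbers of users. It equals $(1+a^*)/(1-a^*)$, where $a^*$ is defined by a fractional circulation inequality on closed curves. The upper bound is independent of the number of users, and $O(\log(1/\epsilon))$ users suffice to reach any smaller exponent. The classical exponent 1 occurs exactly for gradient fields. Among fields that differ from MaxWeight by a perturbation with Lipschitz constant $\kappa<1$, the sharp exponent is $\pi/\arccos\kappa-1$.

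## I. Introduction

The MaxWeight policy of Tassiulas and Ephremides [1] stabilizes a network at every load inside the capacity region. It also keeps the mean backlog of order $1/\epsilon$ when the load is at distance $\epsilon$ from the boundary [2]. Both guarantees follow from one drift computation, which uses that the weight vector is the gradient of a potential.

To accommodate service requirements, Kasparick and Wunder [3] replace this gradient by a general *scheduling field* $\mu$. Their design rule multiplies a cost gradient by a state-dependent diagonal matrix, and the result is in general no longer a gradient. Buffer levels are the motivation of their framework, but its theory is qualitative. This raises the question: *does a field without a potential keep the $1/\epsilon$ backlog guarantee, and if not, what replaces it?*

We answer this question for strictly monotone, scale-invariant fields. A field without a potential has nonzero circulation along some closed curves. Users whose buffers traverse such curves on different time scales can sustain one another, and the effect multiplies from one scale to the next. This changes the power of $1/\epsilon$.

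### A. Contributions

All results concern the model of Section II and fields satisfying (F1)–(F3) in Section III.

We attach an index $a^*\in[0,1]$ to each field. We prove that the stationary mean backlog, in the worst case over networks and numbers of users, is
$$\epsilon^{-\frac{1+a^*}{1-a^*}+o(1)}$$
if $a^*<1$, and that it has no polynomial bound if $a^*=1$. The lower bound needs only single-hop networks with logarithmically many users.

We then bound the index in terms of the Jacobian of the field, and we show that it vanishes exactly for gradients.

In a first application, we obtain the sharp exponent $\pi/\arccos\kappa-1$ for $\kappa$-Lipschitz perturbations of MaxWeight. In a second, we consider the large-backlog limit of a two-queue field from [3]. Applied per user, it has an exponent above $1.38$.

### B. Related Work

The standard generalizations of MaxWeight keep a potential. This is so for Meyn's $h$-MaxWeight [4], for cone schedules with a symmetric matrix [5], and for the broad class of Leonardi [6], who also proves finiteness of all polynomial moments. General fields appear in [3], [7]; we do not use the stability theorems stated there. Bramson, D'Auria and Walton [8] prove positive recurrence of a weighted multihop MaxWeight policy by fluid methods. We know of no earlier work that determines the backlog exponent of a field without a potential.

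Several ideas come from other areas. Integrability of a direction field is a hypothesis in the approachability theorem of Hart and Mas-Colell [9], and monotonicity serves as a substitute for a potential in game dynamics [10]. Testing a monotone nonlinearity against a filtered copy of its input is the multiplier method of Zames and Falb [11], and our upper bound uses a fractional multiplier in that spirit. Multiplier tests can become exact in higher dimension [12], and cycles built from harmonics give counterexamples for optimization methods [13]. Our lower bound uses such cycles across many time scales.

### C. Organization

Section II gives the model, and Section III defines the index. Section IV states the main results. Section V estimates the index, Section VI treats the two applications, and Section VII concludes. The longer proofs are in the appendices.

### D. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\mathbf 1$ for the all-ones vector, and $\zeta^*$ for the conjugate transpose. Vector inequalities, $|\cdot|$ and $[\cdot]^+$ are componentwise. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

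## II. System Model

There are $n$ users with $m$ queues each. As in [3], the backlog $Q(t)\in\mathbb N_0^{nm}$ is a controlled random walk,
$$Q(t+1)=[Q(t)+B(t+1)U(t)]^++A(t+1).\tag{1}$$
The pairs $(A(t),B(t))$ are i.i.d. and integer valued, with $A(t)\ge0$ and real means $(\alpha,B)$. The control $U(t)$ lies in a fixed set $\mathcal U\subset\{0,1\}^l$ given by constituency constraints. The matrices $B(t)$ may couple the users arbitrarily. The network is *single-hop* if $B(t)\le0$.

The network has *step size* $S$ if $\|A(t)\|\le S$ and $\|B(t)u\|\le S$ almost surely for all $u\in\mathcal U$. It has *slack* $\epsilon\in(0,1]$ if
$$H(w):=\max_{u\in\mathcal U}\langle w,-Bu-\alpha\rangle\ge\epsilon S\|w\|\qquad\text{for all }w\ge0.\tag{2}$$
By separation, (2) says that the load can be increased by any vector of length at most $\epsilon S$ without leaving the closed capacity region.

### A. Stability and Backlog

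As in [3], we consider $\delta_0$-irreducible chains, meaning that the empty state is reachable from every state. Such a chain has at most one stationary law. We denote by $\bar Q$ the stationary mean of $\|Q\|$, and we set $\bar Q=\infty$ if there is no stationary law.

## III. Preliminaries

Throughout, a *field* is a map $\mu:\mathbb R_+^m\to\mathbb R_+^m$ with the following properties.

- **(F1)** $\mu$ is $L$-Lipschitz, and $\mu(\lambda x)=\lambda\mu(x)$ for $\lambda\ge0$.
- **(F2)** If $x_i=0$, then $\mu_i(x)=0$.
- **(F3)** $\langle\mu(x)-\mu(y),x-y\rangle>0$ whenever $x\ne y$.

By compactness, there is $\sigma>0$ with $\langle\mu(x),x\rangle\ge\sigma\|x\|^2$. We extend $\mu$ to $n$ users by applying it to each user's queues. This preserves (F1)–(F3), $L$ and $\sigma$. The case $n=1$ covers a field that couples all queues.

The μ-MaxWeight policy selects
$$U(t)\in\arg\min_{u\in\mathcal U}\langle\mu(Q(t)),Bu+\alpha\rangle.\tag{3}$$
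Ties are resolved by a fixed order of the controls, which is part of the network.

**Definition 1.** The *worst-case backlog* $W(n,\epsilon)$ is the supremum of $\bar Q/S$ over networks with at most $n$ users and slack $\epsilon$ that are $\delta_0$-irreducible under (3). We put $W(\epsilon)=\sup_nW(n,\epsilon)$.

If $\mu=\nabla h$, the usual drift argument for $h$ gives $W(\epsilon)=O(1/\epsilon)$.

A *loop* is a smooth $1$-periodic curve $\gamma$ in $(0,\infty)^m$. For a loop and $0<a<1$, let
$$\phi_\gamma(v)=\int_0^1\langle\mu(\gamma(s)),\dot\gamma(s+v)-\dot\gamma(s)\rangle\,ds,\qquad I_a(\gamma)=\int_0^\infty\frac{\phi_\gamma(v)}{v^{1+a}}\,dv.\tag{4}$$
The function $\phi_\gamma$ is periodic, Lipschitz and zero at $0$, so $I_a(\gamma)$ is finite.

To interpret (4), suppose that the policy drives the backlog along $\gamma$. The velocity $\dot\gamma(s+v)$ is then also available at time $s$, and (3) forces $\phi_\gamma\ge0$. An inequality $I_a\le0$ therefore restricts the cycles that the policy can sustain.

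**Definition 2.** The field is *dissipative of order $a$* if $I_a(\gamma)\le0$ for every loop. Its *circulation index* $a^*=a^*(\mu)$ is the infimum of these orders $a\in(0,1)$. If there is none, $a^*=1$.

## IV. The Backlog Exponent of μ-MaxWeight

**Theorem 1.** *Let $\mu$ be dissipative of order $a$. Consider the system (1) under policy (3), with step size $S$, slack $\epsilon$ and $Q(0)=0$. Then*
$$\sup_{t\ge0}\big(\mathbb E\|Q(t)\|^2\big)^{1/2}\le C\,S\,\epsilon^{-\frac{1+a}{1-a}},$$
*where $C$ depends only on $a$, $\sigma$ and $L$. Consequently, $W(\epsilon)\le C\epsilon^{-(1+a)/(1-a)}$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $0<a<a^*(\mu)$. There are constants $c,C$, depending on $\mu$ and $a$, with the following property. For every sufficiently small $\epsilon$, some $\delta_0$-irreducible single-hop network with slack $\epsilon$ and at most $C\log(1/\epsilon)$ users satisfies*
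$$\bar Q\ge c\,S\,\epsilon^{-\frac{1+a}{1-a}}.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *For every field satisfying (F1)–(F3),*
$$\lim_{\epsilon\to0}\frac{\log W(\epsilon)}{\log(1/\epsilon)}=\frac{1+a^*}{1-a^*}\in[1,\infty].$$
*If $a^*>0$, any bound $W(n,\epsilon)\le K(n)/\epsilon$ that is valid for all $\epsilon$ has $K(n)\ge e^{cn}$ for large $n$.*

*Proof.* Let $a$ approach $a^*$ in Theorems 1 and 2. This gives the limit, except for the lower bound when $a^*=0$.

For that case, take one user and one control besides idling. The control offers each queue Bernoulli$(1/2)$ service, and each queue has independent Bernoulli$(1/2-\epsilon\sqrt m)$ arrivals. With $S=\sqrt m$, the slack is $\epsilon$. The policy serves whenever $Q\ne0$, so each queue is a birth–death chain with mean of order $1/\epsilon$.

For the last assertion, apply Theorem 2 with $a=a^*/2$ and $\epsilon=e^{-n/C}$. ∎

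**Remark 1 (On the worst case).** The networks of Theorem 2 depend on $\epsilon$. They have polynomially many controls in $1/\epsilon$ and nearly constant arrivals, and we do not estimate their mixing time. We make no claim that the exponent is sharp for a fixed network or a fixed number of users. Since only $O(\log(1/\epsilon))$ users are needed, the lower bound has the same exponent if backlog, step size and slack are measured in other $\ell_p$ norms.

## V. Scheduling-Field Choice

The index can be estimated without searching through loops.

**Theorem 4.** *Let $\mu$ satisfy (F1)–(F3).*

1. *If $x\mapsto\mu(x)-x$ is $\kappa$-Lipschitz with $0<\kappa<1$, then $\mu$ is dissipative of order $\frac2\pi\arcsin\kappa$.*
2. *If $\mu$ has Jacobian $J$ at an interior point, and $\zeta\in\mathbb C^m$ satisfies $\zeta^*J\zeta\ne0$, then $a^*\ge\frac2\pi|\arg(\zeta^*J\zeta)|$.*
3. *We have $a^*=0$ if and only if $\mu$ is a gradient.*

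*Proof.* See Appendix C. ∎

For policy design, this means that a single nonsymmetric Jacobian already rules out a backlog guarantee of the form $\mathrm{poly}(n)/\epsilon$.

## VI. Applications

### A. Application I: Perturbations of MaxWeight

Let $\mu(x)=x+\nu(x)$. Assume that $\nu$ is homogeneous of degree one and $\kappa$-Lipschitz with $0<\kappa<1$, and that $\nu_i(x)=0$ when $x_i=0$. Then $\mu_i(x)\ge(1-\kappa)x_i$, and (F1)–(F3) hold with $\sigma=1-\kappa$ and $L=1+\kappa$. Theorems 1 and 4 give
$$\bar Q\le C(\kappa)\,S\,\epsilon^{\,1-\pi/\arccos\kappa}\tag{5}$$
for any number of queues. For $\kappa=1/2$, the order is $\epsilon^{-2}$.

*No smaller exponent is valid for this class, even with $m=2$.* To see this, fix $0<\kappa'<\kappa$ and put $\beta_0=\frac12\arccos\kappa'$. Identify the quadrant with $\{re^{i\beta}:r\ge0,\ 0\le\beta\le\pi/2\}$ and set
$$\nu(re^{i\beta})=\kappa' r\,e^{i(\pi-g(\beta))}.$$
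Here $g(\beta)=2\beta_0-\beta$ on a short interval around $\beta_0$. On the two remaining intervals, $g$ interpolates linearly to $g(0)=0$ and $g(\pi/2)=\pi/2$.

The endpoint values give $\nu_i=0$ on $x_i=0$. The Jacobian of $\nu$ has singular values $\kappa'$ and $\kappa'|g'|$, which are at most $\kappa$ if the middle interval is short enough. Near the ray $\beta=\beta_0$, the field $\mu$ is multiplication by
$$1-\kappa'^2+i\kappa'\sqrt{1-\kappa'^2}.$$
This number is an eigenvalue of the Jacobian, and its argument is $\arcsin\kappa'$. Theorem 4 gives $a^*\ge\frac2\pi\arcsin\kappa'$. Now apply Theorem 3 and let $\kappa'\uparrow\kappa$.

### B. Application II: A Perturbed Quadratic Cost

Consider the field that [3, Sec. V-A] derives from a quadratic cost, with two queues, equal cost coefficients and $\theta=1$. Up to a constant factor, its large-backlog limit $\lim_{r\to\infty}\mu(rx)/r$ is
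$$\mu(x)=\big(x_1(1-e^{-x_1/x_2}),\ x_2(1-e^{-x_2/x_1})\big),$$
with $\mu(x)=x$ on the axes. For $y=x_1/x_2$, the Jacobian is
$$J=\begin{pmatrix}1-(1-y)e^{-y}&-y^2e^{-y}\\-y^{-2}e^{-1/y}&1-(1-1/y)e^{-1/y}\end{pmatrix}.$$
Its entries are bounded, so (F1) holds, and (F2) is clear.

For (F3), we may assume $y\le1$ by symmetry. Then $J_{11}\ge2y/e$, $J_{22}\ge1$, $|J_{12}|\le\sqrt y/e$ and $|J_{21}|\le\sqrt y$. Since $(1+1/e)^2<8/e$, the symmetric part $J_{\rm s}$ is positive definite. Integration along segments gives (F3).

For such a $2\times2$ matrix, the largest argument of $\zeta^*J\zeta$ has tangent $|J_{12}-J_{21}|/(2\sqrt{\det J_{\rm s}})$. At $y=1/3$ this exceeds $0.259$, so $a^*>0.161$. When every user applies this limit field, the worst-case exponent is therefore larger than $1.38$.

## VII. Conclusions

For fields satisfying (F1)–(F3), the circulation index determines the worst-case backlog exponent of μ-MaxWeight. A potential is exactly what is needed to keep the $1/\epsilon$ guarantee uniformly in the number of users. For Lipschitz perturbations of MaxWeight, the sharp replacement is (5). The behaviour of $W(n,\epsilon)$ for fixed $n$ is not settled here.

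## Appendix A: Proof of Theorem 1

Constants depend only on $a,\sigma,L$. Integrality is not used, so we divide by $S$ and assume $S=1$. Since $I_a$ is additive over users, the extended field is dissipative of order $a$.

**Step 1: A discrete form of dissipativity.** We claim that there are numbers $q_r\asymp r^{-2-a}$, $r\ge2$, with the following property. If $(x_s)_{s\in\mathbb Z}$ is a nonnegative summable sequence and $\Delta_s=x_{s+1}-x_s$, then
$$\sum_s\sum_{r\ge2}q_rJ_{s,r}\le C\sum_s\|\Delta_s\|^2,\qquad J_{s,r}:=\langle\mu(x_s),x_{s+r}-x_s-r\Delta_s\rangle.\tag{6}$$

By truncation, we may assume finite support. Let $\gamma$ be the piecewise linear interpolation. Continue it periodically with a large period, mollify it, and add a small positive multiple of $\mathbf 1$. The result is a loop up to a rescaling of time, which does not affect the sign of $I_a$.

Since $\dot\gamma$ has bounded variation, the corresponding functions $\phi(v)$, integrated over one period, are bounded by a common multiple of $\min(v,1)$. Dominated convergence gives
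$$\iint_{s<t}\langle\mu(\gamma(s)),\dot\gamma(t)-\dot\gamma(s)\rangle(t-s)^{-1-a}\,dt\,ds\le0.$$

For integers $v\ge1$, put $p_v=\int_0^1\int_v^{v+1}(t-s)^{-1-a}\,dt\,ds$. These numbers are summable. Replacing $\mu(\gamma(s))$ by $\mu(x_{\lfloor s\rfloor})$ changes the double integral by at most
$$L\sum_{s,v}p_v\|\Delta_s\|\big(\|\Delta_{s+v}\|+\|\Delta_s\|\big)\le C\sum_s\|\Delta_s\|^2.$$
The integral then becomes $\sum_{s,v}p_v\langle\mu(x_s),\Delta_{s+v}-\Delta_s\rangle$. Summation by parts gives (6) with $q_r=p_{r-1}-p_r$.

**Step 2: Consequences of the policy.** Fix a deterministic time $t_0$. Let $Z_s=0$ for $s<0$, and $Z_s=Q(\min(s,t_0))$ for $s\ge0$. Write
$$w_s=\mu(Z_s),\qquad V_s=\langle w_s,Z_s\rangle,\qquad H_s=H(w_s).$$
Then $\|Z_{s+1}-Z_s\|\le2$ and $V_s\asymp\|Z_s\|^2$. By (2), $H_s\ge\epsilon\sqrt{\sigma V_s}$.

For $0\le t<t_0$, we decompose
$$Z_{t+1}-Z_t=BU(t)+\alpha+\xi_t+y_t.$$
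Here $\xi_t=(B(t+1)-B)U(t)+A(t+1)-\alpha$ is a martingale difference with $\|\xi_t\|\le4$. The unused service $y_t\ge0$ has $\|y_t\|\le1$. For all other $t$, set $\xi_t=0$.

Setting the coordinates of $Z_t$ in the support of $y_t$ to zero moves $Z_t$ by at most $1$. Hence (F1) and (F2) give $\langle w_t,y_t\rangle\le L$. For $s<t_0$ and $r\ge1$, we obtain
$$\langle w_s,Z_{s+1}-Z_s\rangle\le-H_s+L+\langle w_s,\xi_s\rangle,\tag{7}$$
$$\langle w_s,Z_{s+r}-Z_s\rangle\ge-rH_s+\langle w_s,\xi_s+\dots+\xi_{s+r-1}\rangle,\tag{8}$$
$$\langle w_s,Z_{s+r}-Z_s\rangle\ge-V_s.\tag{9}$$
Inequality (7) uses the policy (3). Inequality (8) holds because every later control was available at time $s$, and $w_s,y_t,H_s\ge0$. Inequality (9) follows from nonnegativity.

**Step 3: A discounted drift inequality.** Let $T$ be an integer larger than a suitable constant. We apply (6) to
$$x_s=\chi_sZ_s,\qquad\chi_s=\operatorname{sech}\Big(1+\frac{s-t_0}{T}\Big).$$
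The first two derivatives of $\operatorname{sech}$ are bounded in modulus by $\operatorname{sech}$, and $\sum_s\chi_s^2\le CT$. The right side of (6) is therefore at most
$$CT+\frac CT V_{t_0}+\frac C{T^2}\sum_{s<t_0}\chi_s^2V_s.\tag{10}$$
Put $\eta_{s,r}=\chi_{s+r}-\chi_s-r(\chi_{s+1}-\chi_s)$. By homogeneity,
$$J_{s,r}=\chi_s\Big[\chi_{s+r}\langle w_s,Z_{s+r}-Z_s\rangle-r\chi_{s+1}\langle w_s,Z_{s+1}-Z_s\rangle+\eta_{s,r}V_s\Big].$$
We distinguish three ranges, using a small constant $\delta\in(0,1)$.

*(a) $s\ge t_0$.* Only the last term remains. As $\operatorname{sech}$ is convex on $[1,\infty)$, we have $\eta_{s,r}\ge0$. Also $\chi_s-\chi_{s+1}\ge\chi_s/(2T)$, so $\eta_{s,r}\ge\chi_s$ for $r\ge4T$. This range contributes at least $cT^{-a}V_{t_0}$ to the left side of (6).

*(b) $s<t_0$ and $r\le\delta T$.* Here $|\chi_{s+r}-\chi_{s+1}|\le C\chi_sr/T$ and $|\eta_{s,r}|\le C\chi_sr^2/T^2$. Apart from the terms containing $\xi$, (7) and (8) bound $J_{s,r}$ below by
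$$-C\chi_s^2\Big(\frac{r^2}{T}H_s+r+\frac{r^2}{T^2}V_s\Big).$$

*(c) $s<t_0$ and $r>\delta T$.* We use (7) and (9), and the two terms $\chi_{s+r}V_s$ cancel. Apart from the term containing $\xi$, the lower bound is
$$\chi_s^2\Big(c\,rH_s-Cr-C\Big(1+\frac rT\Big)V_s\Big).$$

After summation against $q_r$, the coefficient of $\chi_s^2H_s$ is at least $(c\delta^{-a}-C\delta^{1-a})T^{-a}$. We fix $\delta$ so that it is positive. The omitted terms add up to $M=\sum_{0\le t<t_0}\langle G_t,\xi_t\rangle$, where
$$G_t=\sum_{2\le r\le\delta T}q_r\sum_{s=t-r+1}^{t}\big(\chi_s\chi_{s+r}w_s-\chi_t\chi_{t+1}w_t\big)-\sum_{r>\delta T}rq_r\,\chi_t\chi_{t+1}w_t.\tag{11}$$
The vector $G_t$ is determined by $Q(0),\dots,Q(t)$.

We combine these bounds with (6) and (10), and we absorb $CV_{t_0}/T$ on the left. This gives
$$cT^{-a}V_{t_0}\le CT-M+T^{-a}\sum_{s<t_0}\chi_s^2\Big(\frac CTV_s-cH_s\Big).$$
Since $H_s\ge\epsilon\sqrt{\sigma V_s}$, the arithmetic–geometric mean inequality bounds the last bracket by $CV_s^{3/2}/(\epsilon T^2)$. Thus, whenever $M\ge-T$,
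$$V_{t_0}\le CT^{1+a}+\frac C{\epsilon T^2}\sum_{s<t_0}\chi_s^2V_s^{3/2}.\tag{12}$$

**Step 4: Choice of time and scale.** Fix $t_1\ge0$ and write $V(s)=\langle\mu(Q(s)),Q(s)\rangle$. Let $\tau$ be the first maximizer of $V(s)+s$ over $0\le s\le t_1$. Then
$$V(t_1)+t_1-\tau\le V(\tau),\qquad V(s)\le V(\tau)+\tau-s\quad(s\le\tau).\tag{13}$$
For deterministic $t_0,T$ and a constant $K\ge1$, consider the event
$$\Omega(t_0,T)=\{\tau=t_0,\ KT^{1+a}\le V(t_0)<K(T+1)^{1+a}\}.$$
On this event, $V_s\le V_{t_0}(1+(t_0-s)/T)$ for $s\le t_0$. If also $M\ge-T$, then (12) yields
$$V_{t_0}\le C_1T^{1+a}+\frac{C_1}{\epsilon T}V_{t_0}^{3/2},$$
with $C_1\ge1$ independent of $K$. Take $K=3C_1$ and divide by $V_{t_0}$. We get $1\le\frac13+C\epsilon^{-1}T^{-(1-a)/2}$.

This is impossible for $T\ge T_\epsilon:=\lceil C_2\epsilon^{-2/(1-a)}\rceil$ with $C_2$ large. For such $T$, the event $\Omega(t_0,T)$ therefore implies $M<-T$.

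**Step 5: The martingale.** On $\Omega(t_0,T)$, for $t<t_0$ and $t-T\le s\le t$, we have
$$\|w_s\|\le R_t:=CT^{(1+a)/2}\Big(1+\frac{t_0-t}{T}\Big)^{1/2},\qquad\|w_s-w_t\|\le C\min(t-s,R_t).$$
In the first sum of (11), $|\chi_s\chi_{s+r}-\chi_t\chi_{t+1}|\le C\chi_t^2r/T$. Hence
$$\|G_t\|\le C\chi_t^2\big(R_t^{1-a}+R_tT^{-a}\big)\le C_3\,\chi_t\,T^{(1-a^2)/2}.$$

Replace $G_t$ by zero whenever it violates this deterministic bound. The modified sum is a martingale, and it equals $M$ on $\Omega(t_0,T)$. The squares of its increment bounds sum to at most $CT^{2-a^2}$. By the Azuma–Hoeffding inequality,
$$\Pr\{\Omega(t_0,T)\}\le\exp(-cT^{a^2})\qquad(T\ge T_\epsilon).$$

By (13), at most $CT^{1+a}$ values of $t_0$ are possible for each $T$. Therefore
$$\sigma\,\mathbb E\|Q(t_1)\|^2\le\mathbb EV(\tau)\le KT_\epsilon^{1+a}+C\sum_{T\ge1}T^{2+2a}e^{-cT^{a^2}}\le C\epsilon^{-2(1+a)/(1-a)}.$$

Finally, this bound makes the time-averaged laws of $Q$ tight. Any limit point is stationary, and Fatou's lemma gives the bound on $\bar Q$. ∎

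## Appendix B: Proof of Theorem 2

Constants may depend on $\mu$ and $a$, but not on the period $T$ chosen below.

**Step 1: Mixing loops over all frequencies.** We construct finitely many loops $\gamma_k$, with $\phi_k:=\phi_{\gamma_k}$, and weights $0\le c_{k,j}\le Cj^{-1-a}$ with $c_{0,1}>0$, such that
$$\Phi(v):=\sum_k\sum_{j\ge1}c_{k,j}\,\phi_k(jv)\ge|v|^a\qquad(|v|\le\tfrac12).\tag{14}$$

We first deal with negative arguments. For any loop, put
$$\Gamma(v)=\int_0^1\langle\mu(\gamma(s+v))-\mu(\gamma(s)),\gamma(s+v)-\gamma(s)\rangle\,ds.$$
Then $0\le\Gamma(v)\le C\min(v^2,1)$ and $\Gamma'(v)=\phi_\gamma(-v)-\phi_\gamma(v)$. Integration by parts gives
$$\int_0^\infty\phi_\gamma(-v)\,v^{-1-b}\,dv\ge I_b(\gamma)\qquad(0<b<1).\tag{15}$$

Since $a^*>0$, the field is not a gradient. Part 3 of Appendix C supplies an ellipse $\gamma_0$ with $h:=-\int_0^1\langle\mu(\gamma_0),\dot\gamma_0\rangle\,ds>0$. As $\dot\gamma_0$ is a pure harmonic,
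$$\phi_0(v)=h(1-\cos2\pi v)+g\sin2\pi v$$
for some real $g$. In particular, $I_b(\gamma_0)=h/b+O(1)$ as $b\to0$. Moreover, for $0<b\le\frac12$ and $0<|v|\le\frac12$,
$$\sum_{j\ge1}j^{-1-b}\phi_0(jv)\ge\Big(\frac h{2b}-C\Big)|v|^b.\tag{16}$$
Indeed, the terms with $j<1/|v|$ total $O(|v|^b)$. In the remaining terms, the constant $h$ contributes at least $h|v|^b/(2b)$, and the trigonometric part is $O(|v|^b)$ by Abel summation. Fix $b_0\in(0,\min(a,\frac12))$ so small that $I_{b_0}(\gamma_0)$ and the right side of (16) are positive.

For each $b\in[b_0,a]$, some loop has $I_b>0$, because $b<a^*$. This condition is open in $b$. We can thus choose finitely many loops, including $\gamma_0$, and a continuous partition of unity $(\psi_k)$ on $[b_0,a]$, such that $\psi_0(b_0)=1$ and $I_b(\gamma_k)>0$ whenever $\psi_k(b)>0$.

For $\lambda>0$ and $r\ge1$, define
$$b(r)=\min(a,\ b_0+\lambda\log r),\qquad F(r)=\exp\Big(-\int_1^r\frac{b(z)}z\,dz\Big),\qquad c_{k,j}=\psi_k(b(j))\frac{F(j)}j.$$
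We claim that, for some $\lambda$, the ratio $\Phi(v)/F(1/|v|)$ has a positive infimum on $0<|v|\le\frac12$. Otherwise, there is a sequence of pairs $(\lambda,v)$ with $\lambda\to0$ along which its upper limit is nonpositive. We may assume that $v$ converges and has a fixed sign.

If the limit of $v$ is nonzero, dominated convergence and (16) show that the ratio has a positive limit.

If $v\to0$, we may also assume $b(1/|v|)\to\bar b\in[b_0,a]$. The ratio is the Riemann sum, at the points $y=j|v|$, of
$$\frac1y\,\frac{F(y/|v|)}{F(1/|v|)}\sum_k\psi_k\big(b(y/|v|)\big)\,\phi_k(\pm y).$$
This expression converges locally uniformly to $y^{-1-\bar b}\sum_k\psi_k(\bar b)\phi_k(\pm y)$. It is dominated by the decreasing integrable function $C\min(y^{-a},y^{-1-b_0})$. By (15), the ratio again has a positive limit.

Both cases are contradictory, which proves the claim. For the resulting fixed $\lambda$, we have $F(r)\asymp r^{-a}$. Multiplying all weights by a constant gives (14).

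**Step 2: Few frequencies and few phases.** Let $j_1=1$ and $j_{i+1}=\lceil(1+\delta)j_i\rceil$. Move the weights of all $j\in[j_i,j_{i+1})$ to $j_i$, and call the resulting weights $\tilde c_{k,i}$. Then $\tilde c_{k,i}\le Cj_i^{-a}$, and $\Phi(v)$ changes by at most
$$C\sum_jj^{-1-a}\min(1,\delta j|v|)\le C(\delta|v|)^a.$$
Fix $\delta$ so that this is at most $|v|^a/4$.

Let $f_k(s,v)$ be the integrand of $\phi_k(v)$ in (4). It is Lipschitz in $s$ with constant $C\min(1,|v|)$. Replace each integral over $s$ by an average over $N$ equally spaced points. The total error is at most
$$\frac CN\sum_ij_i^{-a}\min(1,j_i|v|)\le\frac CN|v|^a.$$
For a large constant $N$, all real $s$ and all $|v|\le\frac12$, we conclude that
$$\sum_{k,i}\frac{\tilde c_{k,i}}N\sum_{\ell=1}^Nf_k\Big(j_is+\frac\ell N,\ j_iv\Big)\ge\frac12|v|^a.\tag{17}$$

**Step 3: A periodic orbit.** Fix $\beta>\max_{k,s}\|\dot\gamma_k(s)\|_\infty$. Choose $\delta'\in(0,1)$ such that $\beta\delta'$ is smaller than every coordinate of every $\gamma_k(s)$. Let $T$ be a large integer.

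Introduce one user for each triple $(k,i,\ell)$ with $j_i\le\delta'T$ and $\tilde c_{k,i}>0$. Its state at time $t$ and its arrival vector are
$$\rho_{k,i}\,\gamma_k\Big(\frac{j_it}T+\frac\ell N\Big)\quad\text{and}\quad\beta\rho_{k,i}\frac{j_i}T\,\mathbf 1,\qquad\text{where }\ \rho_{k,i}^2=\frac{\tilde c_{k,i}\,T^{1+a}}{Nj_i}.$$
There are $O(\log T)$ such users.

Write $x_t$ for the joint state and $d_t=x_{t+1}-x_t$. By homogeneity and (17), these users contribute at least $\frac12|t-s|^a-C_4$ to $\langle\mu(x_s),d_t-d_s\rangle$ when $|t-s|\le T/2$. The constant $C_4$ covers the replacement of derivatives by differences and the omitted frequencies. These two errors are, respectively,
$$O\Big(T^a\sum_{j_i\le\delta'T}\frac{j_i^{1-a}}T\Big)=O(1),\qquad O\Big(T^a\sum_{j_i>\delta'T}j_i^{-a}\Big)=O(1).$$

To handle small $|t-s|$, we add $R\ge3$ *ring users*, where $R$ is a constant with $\frac12R^a\ge C_4+1$. We take $T$ to be a multiple of $R$. Choose a positive integer vector $z$ with $\langle\mu(z),z\rangle\ge C_4+1$. Ring user $r$ has state $3z$ when $t\equiv r\pmod R$ and state $2z$ otherwise. Its arrival vector is $2z$.

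The ring contributes
$$\langle\mu(z),z\rangle\big(\mathbb I\{t+1\equiv s\}-\mathbb I\{t\equiv s\}\big)$$
to $\langle\mu(x_s),d_t\rangle$, with congruences modulo $R$. For all users together, it follows that
$$\langle\mu(x_s),d_t-d_s\rangle\ge\max\big(1,\ \tfrac12|t-s|^a-C_4\big)\qquad(0<|t-s|\le T/2).\tag{18}$$

Let $\alpha$ be the joint arrival vector. The choices of $\beta,\delta'$ and summation of geometric series give
$$|d_t|<\alpha\le x_t,\qquad\|\alpha\|\le C,\qquad cT^{(1+a)/2}\le\|x_t\|\le\|x_t\|_1\le CT^{(1+a)/2}.\tag{19}$$
The lower bound on $\|x_t\|$ uses $\tilde c_{0,1}>0$. The inequality $\alpha\le x_t$ is strict outside the ring.

The increments $d_t$ sum to zero over a period. Averaging (18) over $t$ therefore gives $\langle\mu(x_s),d_s\rangle\le-cT^a$. For $e=c'T^{-(1-a)/2}$ with $c'$ small, (19) then yields
$$\langle\mu(x_s),d_s\rangle<\langle\mu(x_s),-e\mathbf 1\rangle.\tag{20}$$

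Finally, multiply $x_t,\alpha,e$ by a large integer $D$, round them to integers, and redefine $d_t=x_{t+1}-x_t$. The ring needs no rounding. By homogeneity and continuity, the positivity in (18), the relations $|d_t|<\alpha\le x_t$, and (20) persist. We may also assume $\alpha\ge3\cdot\mathbf 1$.

**Step 4: The network.** For now, the arrivals equal $\alpha$ in every slot. At most one of the following services is active at a time:

- a *deterministic* service $\alpha-d_t$ for each $t$ modulo $T$;
- *random* services with means $\alpha-d_t\pm\omega$, where $\omega$ runs through a basis of $\mu(x_t)^\perp$;
- one *random* service with mean $\alpha+e\mathbf 1$.

We take the vectors $\omega$ so short that these means lie strictly between $0$ and $2\alpha+e\mathbf 1$, and that the services belonging to $t$ remain strictly suboptimal at each $x_s$ with $s\not\equiv t\pmod T$. Each random service is given a law with the stated mean and full support on the integer box $[0,2\alpha+e\mathbf 1]$. Deterministic services have priority in ties.

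By (18) and (20), the policy selects $\alpha-d_s$ at $x_s$. Since $x_{s+1}\ge\alpha$, no service is lost, and the next state is $x_{s+1}$. The cycle $(x_t)$ is thus a closed class.

We show that the cycle is reachable from every state. After one slot, the state $x$ satisfies $x\ge\alpha$, and idling is not optimal. If the deterministic service $\alpha-d_t$ is optimal at $x$, then $\mu(x)$ is orthogonal to all the corresponding vectors $\omega$. Hence $\mu(x)=\mu(\lambda x_t)$ for some $\lambda>0$, and $x=\lambda x_t$ by (F3). We call such states *ray states*. In a ray state, one ring user holds $3/2$ times the common backlog of the other ring users.

The condition $x\ge\alpha$ forces $\lambda\ge1$. If $\lambda=1$, we are on the cycle. If $\lambda>1$, the next state is $x_{t+1}+(\lambda-1)x_t$. There, two ring users exceed the others, so it is not a ray state. It thus suffices to start from a state $x\ge\alpha$ at which a random service is used.

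From such a state, every integer $x'\ge\alpha$ with $\|x'-x\|_\infty\le3$ is reachable in one slot. Join $x$ to any integer target $\ge\alpha$ by a lattice path with unit steps that stays $\ge\alpha$. At each intermediate point, raise the first coordinates of three ring users by at most $2$, so that they become pairwise distinct. The modified points are not ray states, and the steps have sup-norm at most $3$. So every target $\ge\alpha$ is reachable, including the cycle.

Consequently, the uniform law on the cycle is the only stationary law.

**Step 5: Irreducibility and parameters.** Now let the arrival vector equal $0$, $\alpha$ or $2\alpha$ with probabilities $\eta$, $1-2\eta$ and $\eta$, where $0<\eta<\frac12$. The means, and hence the policy, do not change.

From the cycle, the chain can move to $x_t+\alpha$, which is not a ray state. By Step 4, it can go on to $\alpha$, which is not a ray state either. From there it can empty in one slot. The chain is therefore $\delta_0$-irreducible.

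Suppose that $\bar Q\le\frac12\min_t\|x_t\|$ for all $\eta$. The stationary laws are then tight. Any limit point as $\eta\to0$ is stationary for the chain of Step 4 and satisfies the same bound, which is impossible. For some $\eta$, we thus have
$$\bar Q\ge cDT^{(1+a)/2}.$$

The network has step size $S=CD$. The last service gives $H(w)\ge e\|w\|$ for $w\ge0$, so (2) holds whenever $\epsilon\le c''T^{-(1-a)/2}$. Given a small $\epsilon$, take the largest multiple $T$ of $R$ with this property. Then $T\asymp\epsilon^{-2/(1-a)}$, the number of users is $O(\log(1/\epsilon))$, and $\bar Q/S\ge c\,\epsilon^{-(1+a)/(1-a)}$. ∎

## Appendix C: Proof of Theorem 4

Let $f=\mu\circ\gamma$, and denote Fourier coefficients by hats. For $\omega>0$, the integral $\int_0^\infty(e^{i\omega v}-1)v^{-1-a}\,dv$ is a negative constant times $\omega^ae^{-i\pi a/2}$. Hence
$$I_a(\gamma)=-c_a\sum_{j\ge1}j^{1+a}\operatorname{Re}\big(e^{i\varphi}\hat f_j^{\,*}\hat\gamma_j\big),\qquad\varphi=\frac\pi2(1-a),\quad c_a>0.\tag{21}$$

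*Part 1.* For a real periodic function $g$, put $[g]^2=\sum_{j\ge1}j^{1+a}\|\hat g_j\|^2$. By Parseval's identity, this is a constant multiple of
$$\int_0^\infty\!\!\int_0^1\|g(s+v)-g(s)\|^2\,v^{-2-a}\,ds\,dv.$$
The Lipschitz assumption therefore gives $[f-\gamma]\le\kappa[\gamma]$. By (21) and the Cauchy–Schwarz inequality,
$$I_a(\gamma)\le-c_a(\cos\varphi-\kappa)[\gamma]^2.$$
Since $\cos\varphi=\sin(\pi a/2)$, the right side vanishes for $a=\frac2\pi\arcsin\kappa$.

*Part 2.* Let $x$ be the given point and $\vartheta=|\arg(\zeta^*J\zeta)|$. By (F3), $\vartheta\le\pi/2$. Replacing $\zeta$ by its conjugate if necessary, assume that the argument is $-\vartheta$. Consider the ellipse
$$\gamma(s)=x+r\operatorname{Re}(\zeta e^{2\pi is}).$$
Only $j=1$ contributes to (21), and as $r\to0$,
$$\hat f_1^{\,*}\hat\gamma_1=\tfrac14r^2|\zeta^*J\zeta|\,e^{i\vartheta}+o(r^2).$$
If $a<2\vartheta/\pi$, then $\pi/2<\varphi+\vartheta<\pi$. So $I_a(\gamma)>0$ for small $r$, and $a^*\ge2\vartheta/\pi$.

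*Part 3.* If $\mu=\nabla h$, then $h$ is convex by (F3), and the circulation of $\mu$ along each loop is zero. Thus
$$\int_0^v\phi_\gamma=\int_0^1\langle\nabla h(\gamma(s)),\gamma(s+v)-\gamma(s)\rangle\,ds\le\int_0^1\big(h(\gamma(s+v))-h(\gamma(s))\big)\,ds=0.$$
Integration by parts gives $I_a(\gamma)\le0$ for every $a$, so $a^*=0$.

Conversely, a Lipschitz field on a convex domain is a gradient if its Jacobian is symmetric almost everywhere. If $\mu$ is not a gradient, it therefore has a nonsymmetric Jacobian $J$ at some interior point. Then $\zeta^*J\zeta$ is not real for some $\zeta$, and Part 2 gives $a^*>0$.

The corresponding ellipse has circulation $\pi r^2\operatorname{Im}(\zeta^*J\zeta)+o(r^2)$. With the orientation of Part 2, this is negative for small $r$, as needed in Appendix B. ∎
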